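# How Many Penalty Parameters Can Be Tuned in Polynomial Time?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-validating $J$ penalty parameters costs about $J\log n/n$ in squared error, provided one can find the global minimizer of a nonconvex criterion. We determine how large $J$ can be when this accuracy must be reached in polynomial time. The setting is least squares with possibly overlapping penalties, a small added ridge, and parameters in $[n^{-\tau},1]^J$.

For quadratic penalties and polynomially bounded data, we minimize the cross-validation criterion globally, to accuracy $1/n$, in time $(\log n)^{O(J)}$ times a polynomial. So order $\log n/\log\log n$ parameters can be tuned in polynomial time. For generalized lasso penalties, grid search handles any bounded number.

If planted clique requires time $N^{\Omega(\log N)}$, both limits are sharp in the worst case over penalties. Beyond them, no polynomial-time estimator comes within a factor $2^{\sqrt{\log n}}$ of the oracle error plus $J/n$, even with standard Gaussian design and noise. Under the ordinary planted clique conjecture, and for $\tau\ge40$, $O(\log^2n)$ quadratic penalties force a factor $n^{1/2-\varepsilon}$.

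# 1 K-Fold Cross-Validation with Many Penalty Parameters

Consider predicting $y$ by $g_\beta(x)=x^\top\beta$, where $x\in\mathbb R^p$ is a vector of features or basis functions. Suppose we have $J$ penalties, all of one of two types:

- **Quadratic:** $P_j(\beta)=\frac12\beta^\top A_j\beta$ with $A_j\succeq0$. Ridge, spline and graph Laplacian penalties are examples.
- **Generalized lasso:** $P_j(\beta)=\|M_j\beta\|_1$. The lasso, fused lasso and trend filtering are examples.

Different penalties may act on the same coefficients.

Fix $K\ge2$ and rational constants $w,\tau>0$. Let $\lambda_{min}$ be $n^{-\tau}$ rounded down to a power of two, and let $\Lambda=[\lambda_{min},1]^J$. Split the $n$ observations $D$ into folds $D_1,\dots,D_K$ whose sizes differ by at most one, and write $D_{-k}=D\setminus D_k$. For $T\subseteq D$, define

$$\hat\beta_\lambda(T)=\arg\min_\beta\ \frac12\|y-g_\beta\|_T^2+\sum_{j=1}^J\lambda_j\Big(P_j(\beta)+\frac w2\|\beta\|^2\Big),$$

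$$CV(\lambda)=\frac1K\sum_{k=1}^K\big\|y-g_{\hat\beta_\lambda(D_{-k})}\big\|_{D_k}^2 .$$

This is the multi-penalty criterion of the note [1], which covers the fitted models by a grid of $n^{O(J)}$ parameter values. The logarithm of that number bounds the statistical cost of tuning. The number itself is the cost of searching the grid, which is polynomial only for bounded $J$. We ask when this search can be avoided.

Let $\ell\ge\max(n,p,J)$ be the bit length of the input, which consists of the data and the rational penalty matrices.

**Theorem 1.** Suppose the data are rational, with $\|x_i\|,|y_i|\le n^\kappa$. A deterministic algorithm finds $\hat\lambda\in\Lambda$ with

$$CV(\hat\lambda)\le\min_{\lambda\in\Lambda}CV(\lambda)+\frac1n .$$

It uses $(\log n)^{O(J)}\ell^{O(1)}$ bit operations for quadratic penalties, and $n^{O(J)}\ell^{O(1)}$ for generalized lasso penalties. The implied constants depend only on $w,\tau,\kappa$.

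The second bound is plain grid search. The first needs no assumption on the rank of the design or on how the penalties interact.

Our main result is that neither bound can be improved enough to tune more parameters, even by an estimator that abandons cross-validation. We state it in the *Gaussian model*, where the observations are independent with

$$x\sim N(0,I_p),\qquad y=x^\top\beta^*+\epsilon,\qquad \epsilon\sim N(0,1)\text{ independent of }x,\qquad p\le n^3,\qquad\|\beta^*\|\le2 .$$

Here $\|\beta-\beta^*\|^2$ is the excess prediction error. A *problem* is a choice of $p$, $\beta^*$ and the penalties. Its oracle error is

$$\mathcal E^*=\min_{\lambda\in\Lambda}\mathcal E(\lambda),\qquad\mathcal E(\lambda)=\frac1K\sum_{k=1}^K\|\hat\beta_\lambda(D_{-k})-\beta^*\|^2 .$$

An *estimator* is any randomized algorithm that maps the data and the penalty matrices to a vector $\tilde\beta$. Its output need not be a penalized fit.

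Let $\mathbb G(N,\alpha)$ be the random graph on $N$ vertices in which a uniformly chosen set of $\lceil N^\alpha\rceil$ vertices is a clique, and every other edge is present independently with probability $1/2$.

**Assumption PC (strong planted clique hypothesis).** There are rational $\alpha\in(0,1/2)$ and $c_0>0$ for which no randomized algorithm with running time $O(N^{c_0\log N})$ finds a clique of size $\lceil N^\alpha\rceil$ in $\mathbb G(N,\alpha)$ with probability at least $2/3$ for all large $N$.

This is an unproved conjecture. It says that the known quasi-polynomial algorithm is essentially optimal; see [2] for the detection version. Put

$$J_n^*=\begin{cases}\log n/\log\log n&\text{for quadratic penalties,}\\ 1&\text{for generalized lasso penalties.}\end{cases}$$

**Theorem 2.** Consider the Gaussian model and either type of penalty. Let $L\ge1$ be a fixed integer.

**(a)** For problems with $J\le LJ_n^*$, the averaged cross-validated fit $\bar\beta=\frac1K\sum_k\hat\beta_{\hat\lambda}(D_{-k})$ can be computed in time $\ell^{O(L)}$. With probability $1-o(1)$, uniformly over these problems,

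$$\|\bar\beta-\beta^*\|^2\le2\,\mathcal E^*+C\,\frac{J\log n}{n}.\tag{1}$$

**(b)** Suppose Assumption PC holds. There are $c_1>0$ and $L_0$, depending only on $\tau,\alpha,c_0$, with the following property. If $L\ge L_0$, no estimator with running time $\ell^{c_1L}$ satisfies

$$\|\tilde\beta-\beta^*\|^2\le2^{\sqrt{\log n}}\Big(\mathcal E^*+\frac Jn\Big)\tag{2}$$

with probability at least $3/4$, for all large $n$ and all problems with $J\le LJ_n^*$.

The factor in (2) exceeds every power of $\log n$, so (2) is much weaker than (1). The lower bound is a worst-case statement, and its penalties overlap. It does not rule out efficient tuning for special families, such as ridge penalties on disjoint groups.

### Earlier work

Feng and Simon [3], following Bengio [4], ask how many hyper-parameters is too many. They answer statistically, with oracle inequalities like (1) for a global minimizer of the validation loss. Inequality (1) is therefore not new; the running time for quadratic penalties is. The note [1] claims a similar bound for the model refitted on all of $D$. Its argument applies chaining to a class that depends on the same noise, and we do not rely on it.

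In practice, many penalty parameters are tuned by local descent [5, 6, 7], although the criterion can have several local minima even for one ridge parameter [8]. Global guarantees are known for one parameter [9], and for a fixed number of ridge groups in a random effects model [10]. Real algebraic geometry has been used to bound the sample complexity of tuning [11]. Applied directly to $CV$, a rational function of degree $O(p)$ in the quadratic case, it gives running time $p^{O(J)}$.

Sharma [12] studies the worst-case complexity of minimizing a lasso validation loss over one parameter, using exponentially long solution paths. That concerns an optimization problem, whereas Theorem 2(b) concerns statistical accuracy and covers all estimators. Planted clique reductions for statistical problems go back to Berthet and Rigollet [13]. To our knowledge, the two thresholds and the quadratic case of Theorem 1 are new.

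### Notation

We write $\|f\|_T^2=|T|^{-1}\sum_{i\in T}f_i^2$. The norm $\|\cdot\|$ is Euclidean, and $\|\beta\|_B^2=\beta^\top B\beta$. Logarithms are in base two. Constants $C$ depend only on $K,w,\tau$.

In the Gaussian model, algorithms see the data rounded to $n$ binary places. Because of the ridge, rounding polynomially bounded data moves each fit by at most $2^{-n}n^{O(1)}$. In the reduction, simulating with polynomially many extra digits reproduces the law of the rounded data up to $o(1)$ in total variation (compare [14]). We suppress rounding below.

# 2 Proof

Steps 1 and 2 prove the upper bounds. Steps 3 to 6 prove the lower bound.

The lower bound rests on one observation. A planted clique is determined by $2\log N$ of its vertices, which take $O(\log^2N)$ bits to write down. We store these bits in the penalty parameters, so that the correct parameters reduce the regression to a one-dimensional problem. A quadratic penalty parameter can store order $\log\log n$ bits, and a generalized lasso parameter can store order $\log n$ bits.

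### Step 1: Compute $\hat\lambda$

By Lemma 0, all fits have norm $n^{O(1)}$. The same lemma gives a power of two $h=n^{-O(1)}$, with $h\le\lambda_{min}$, such that changing each $\lambda_j$ by at most $h$ moves every fit by at most $1/n$ and moves $CV$ by at most $1/(4n)$. Let $\Lambda_h=\Lambda\cap h\mathbb Z^J$, so that $|\Lambda_h|=n^{O(J)}$. Both algorithms return a point of $\Lambda_h$.

For generalized lasso penalties, evaluate $CV$ on all of $\Lambda_h$. Each fit is a convex quadratic program, which can be solved exactly in polynomial time [15].

For quadratic penalties, divide $\Lambda$ into *cells* $\prod_j[\lambda_j^0/2,\lambda_j^0]$, where each $\lambda_j^0$ is a power of two. There are $\lceil\tau\log n\rceil^J$ cells.

Fix a cell. Replace each fit in the definition of $CV$ by its polynomial approximation from Lemma 1, with degree $d=O(\log n)$. For a suitable $d$ this gives a polynomial $f(\lambda)$ of degree at most $2d$ with

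$$|f-CV|\le\frac1{8n}\quad\text{on the cell.}$$

Its coefficients have a common denominator and bit length $\ell^{O(1)}$. They are computed in time $(\log n)^{O(J)}\ell^{O(1)}$.

We use the following theorem of Renegar [16, Theorem 1.1]. Consider $m$ polynomial equations and inequalities of degree at most $d'\ge2$ in $v$ real variables, with integer coefficients of at most $B$ bits. Whether they have a common solution can be decided in $(md')^{O(v)}B^{O(1)}$ bit operations.

A box $\prod_j[a_j,b_j]$ contains a point with $f\le z$ exactly when the system

$$f(\lambda)\le z,\qquad\sum_{j=1}^J\big((\lambda_j-a_j)(b_j-\lambda_j)-s_j^2\big)^2=0$$

has a solution $(\lambda,s)\in\mathbb R^{2J}$. So each such question costs $(\log n)^{O(J)}\ell^{O(1)}$.

By bisection, find a feasible level $z$ within $1/(8n)$ of the minimum of $f$ on the cell. Then halve the box one coordinate at a time, always keeping a half that is feasible at level $z$, until all sides have length $h$. This takes $O(J\log n)$ questions.

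The final box contains a point whose $CV$ value is within $3/(8n)$ of the minimum on the cell. Its corners lie in $\Lambda_h$ and are within $5/(8n)$ of that minimum. Take one corner from each cell, evaluate $CV$ exactly at these points, and return the best. This proves Theorem 1.

### Step 2: Bound $\|\bar\beta-\beta^*\|$

With probability $1-o(1)$ the data satisfy the hypothesis of Theorem 1 with $\kappa=2$. If they do not, the algorithm returns an arbitrary grid point. For $J\le LJ_n^*$, both running times in Theorem 1 are $\ell^{O(L)}$.

The rest is the standard argument for a finite set of candidates. For fixed $\lambda$ and $k$, the error $e=\hat\beta_\lambda(D_{-k})-\beta^*$ is independent of $D_k$. Let $\delta^2=CJ\log n/n$, which tends to zero. Bernstein's inequality and a union bound show that, with probability $1-o(1)$,

$$\Big|\,\|\epsilon-g_e\|_{D_k}^2-\|\epsilon\|_{D_k}^2-\|e\|^2\Big|\le\delta\big(\|e\|^2+\|e\|\big)\le\frac{\|e\|^2}{10}+5\delta^2$$

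for all $k$ and all $\lambda\in\Lambda_h$. Average over $k$ and use the near-optimality of $\hat\lambda$ to get

$$\mathcal E(\hat\lambda)\le\frac{11}9\min_{\Lambda_h}\mathcal E+\frac{10}9\Big(10\delta^2+\frac1n\Big).$$

The choice of $h$ gives $\min_{\Lambda_h}\mathcal E\le\frac32\mathcal E^*+3/n^2$. By convexity, $\|\bar\beta-\beta^*\|^2\le\mathcal E(\hat\lambda)$. This proves Theorem 2(a).

### Step 3: Turn a planted clique into a regression problem

From now on $N$ is large and $n\ge N$. Given a graph from $\mathbb G(N,\alpha)$, we run the reduction once for each vertex $v_0$ and check each output. It therefore suffices to analyze the run in which $v_0$ is a uniformly chosen vertex of the clique.

Let $V$ be the other $N-1$ vertices and let $G$ be the graph induced on $V$. Let $S\subset V$ be the rest of the clique, and $s=|S|$. Write $i\sim i'$ if $i=i'$ or if they are adjacent in $G$.

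Put $r=2\lceil\log N\rceil$, and let $v_1,\dots,v_r$ be the first $r$ vertices of $S$. Outside an event of probability at most $N2^{-r}+Ne^{-s/50}=o(1)$, we have:

- **(G1)** $S=\{i\in V:\ i\sim v_a\text{ for all }a\le r\}$.
- **(G2)** Each $i\in V\setminus S$ has at most $0.6s$ neighbors in $S$.

Condition on $v_0$, $S$ and a graph $G$ satisfying both properties. The edges from $v_0$ to $S$ are all present. Those from $v_0$ to $V\setminus S$ remain independent fair coins.

**The data.** Let

$$\theta=\frac1{\lceil\log N\rceil\,\lceil3\sqrt n\rceil},\qquad\rho=\sqrt{\frac{\log n}{n}} .$$

Lemma 2 converts the edges at $v_0$ into $n$ observations whose law is within $o(1)$ of the Gaussian model with $\beta_V^*=\theta1_S$. We can append further independent features with known coefficients by simulating them and adding their contribution to $y$. The penalties will be built from $G$ alone.

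**Accurate estimation finds the clique.** Suppose

$$\|\tilde\beta-\beta^*\|^2\le\frac{s\theta^2}{100}.\tag{3}$$

Let $\hat S=\{i\in V:\tilde\beta_i>\theta/2\}$. Each misclassified vertex contributes at least $\theta^2/4$ to the error, so $|\hat S\,\triangle\,S|\le s/25$.

For $i\in V$, count the $i'\in\hat S$ with $i'\sim i$. The count is at least $0.96s$ if $i\in S$. By (G2), it is at most $0.64s$ otherwise. Thresholding at $3s/4$ recovers $S$.

The right side of (3) is $N^{\alpha-o(1)}/n$. It remains to build a small number of penalties for which $\mathcal E^*\le\rho^2$.

### Step 4: Quadratic penalties

Let $Q\ge2$ be an integer with

$$N^{20Q}\le n^\tau.\tag{4}$$

Give each $v\in V$ a distinct label $(v(1),\dots,v(b))\in\{0,\dots,Q-1\}^b$, where $b=\lceil\log N/\log Q\rceil$. We use $J=2rb\le N$ penalties, indexed by triples $(a,q,\pm)$ with $a\le r$ and $q\le b$. Put

$$W=N^5,\qquad R=N^9,\qquad\nu=N^5/\lambda_{min},\qquad\bar\lambda=\lambda_{min}R^Q .$$

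**The network.** A *test path* for a pair $(a,v)$ is a path with $2b$ edges, one for each $(q,\pm)$. The edge $(q,\pm)$ belongs to penalty $(a,q,\pm)$ and has weight $c_e=WR^{\mp v(q)}/\bar\lambda$.

Start with the nodes $V$, a hub $o$ and a ground node. For each $i\in V$, add new nodes $z_{i,1},\dots,z_{i,r-1}$, and set $z_{i,0}=i$ and $z_{i,r}=o$. For all $i,v\in V$ and $a\le r$, add a test path for $(a,v)$ with new interior nodes, placed as follows:

- if $v\sim i$, it joins $z_{i,a-1}$ to $z_{i,a}$;
- otherwise, it joins $i$ to the ground.

(This is Shannon's representation of AND and OR by series and parallel connections [17].)

Every node except the ground carries one feature, so $p\le JN^2\le N^3$. Call the features outside $V$ *auxiliary*, and give them true coefficient zero. Thus $\beta^*=\theta1_S$.

Given $\beta$, define the potential of a node $u$ to be $\pi_u=\beta_u$ on $V$, $\pi_u=\nu\beta_u$ at auxiliary nodes, and zero at the ground. With $E_j$ the set of edges belonging to penalty $j$, let

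$$\beta^\top A_j\beta=\sum_{e=\{u,u'\}\in E_j}c_e(\pi_u-\pi_{u'})^2+\frac W{\lambda_{min}}\|\beta_{aux}\|^2 .$$

**The correct parameters.** Take $\lambda_{a,q,\pm}=\bar\lambda R^{\pm v_a(q)}$. By (4), these lie in $[\lambda_{min},N^{-4}]$. Let $A=\sum_j\lambda_j(A_j+wI)$, so that the total penalty is $F(\beta)=\frac12\beta^\top A\beta$.

In $A$, the edge $(q,\pm)$ of a test path for $(a,v)$ has weight $WR^{\pm(v_a(q)-v(q))}$. If $v=v_a$, all these weights equal $W$, and we call the path *open*. Otherwise some edge of the path has weight at most $W/R$.

**Directions other than $\beta^*$ are heavily penalized.** By (G1), each $i\in S$ is joined to the hub by $r$ open test paths in series. Each $i\in V\setminus S$ is joined to the ground by an open test path. These routes are edge-disjoint, and each has at most $J$ edges. By Cauchy–Schwarz along each route,

$$\beta^\top A\beta\ge\frac WJ\|\beta_V-\pi_o1_S\|^2+W\|\beta_{aux}\|^2\ge N^4\|\beta_\perp\|^2,$$

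where $\beta_\perp$ is the component of $\beta$ orthogonal to $\beta^*$. Hence $F(\beta)\ge4p\|\beta_\perp\|^2$.

**A point next to $\beta^*$ is barely penalized.** We define $\beta^\circ$ through its potentials.

- The hub and the nodes of $S$ get $\theta$, and the nodes of $V\setminus S$ get $0$.
- For $i\in S$, every $z_{i,a}$ gets $\theta$.
- For $i\notin S$, let $a(i)$ be the first index with $v_{a(i)}\not\sim i$. The node $z_{i,a}$ gets $0$ if $a<a(i)$, and $\theta$ otherwise.

An open path from $i$ to the ground exists only if $i\notin S$. An open path from $z_{i,a-1}$ to $z_{i,a}$ exists only if $v_a\sim i$, and hence never at $a=a(i)$. So every open path has equal potentials at its ends, and we keep the potential constant along it. On every other test path, we put the whole potential difference on one edge of weight at most $W/R$.

All potentials lie in $\{0,\theta\}$, so $\|\beta^\circ-\beta^*\|^2\le p\theta^2/\nu^2\le1/(np)$. Adding the edge, auxiliary and ridge terms gives

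$$2F(\beta^\circ)\le rN^2\frac WR\,\theta^2+\frac{JW}{\lambda_{min}}\cdot\frac{p\theta^2}{\nu^2}+wJN^{-4}\|\beta^\circ\|^2\le3\theta^2\le\frac1n .$$

The hypotheses of Lemma 3 now hold. Therefore $\mathcal E^*\le\rho^2$ with probability $1-o(1)$.

### Step 5: Generalized lasso penalties

Let $L\ge2$ and $L'=L-1$. We use $J=L$ penalties.

Number the ordered tuples of $\lceil r/L'\rceil$ vertices of $V$ by $u=1,\dots,Q$. Let $f_i(u)=1$ if $i\sim v$ for every $v$ in tuple $u$, and $f_i(u)=0$ otherwise. Split $v_1,\dots,v_r$ into $L'$ tuples $u_1,\dots,u_{L'}$, repeating vertices if needed. By (G1),

$$i\in S\iff f_i(u_a)=1\text{ for all }a\le L'.\tag{5}$$

The coefficients are $\beta_0$, $(\beta_i)_{i\in V}$ and $(\beta_{a,u})_{a\le L',\,u\le Q}$. Thus $p=N+L'Q$. Suppose

$$p^{10}\le n^{\min(\tau,1)}.\tag{6}$$

The true coefficients are $\beta_0^*=p^5\theta$, $\beta_V^*=\theta1_S$ and $\beta_{a,u}^*=0$. By (6), $\|\beta^*\|\le2$.

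Write $t=\beta_0/p^5$ and $\pi_{a,u}=p^3\beta_{a,u}$. Define

$$\mathrm{Out}(\beta)=\sum_{i\in V}\Big[(L'-1)|\beta_i|+\sum_{a=1}^{L'}\Big|\beta_i-\sum_uf_i(u)\pi_{a,u}\Big|\Big].$$

Choose a rational $\eta\in[4p\rho,5p\rho]$. The penalties, indexed by $0,\dots,L'$, are

$$P_0=\frac\eta{\lambda_{min}}\Big[\mathrm{Out}+4N\sum_{a=1}^{L'}\Big(\sum_uu^2|\pi_{a,u}|+2Q^2\Big|t-\sum_u\pi_{a,u}\Big|\Big)\Big],$$

$$P_a=\frac{4N\eta}{\lambda_{min}}\sum_u2(Q-u)|\pi_{a,u}|,\qquad a=1,\dots,L'.$$

Each has the form $\|M\beta\|_1$ and is computable from $G$.

**The correct parameters.** Take $\lambda_0=\lambda_{min}$ and $\lambda_a=u_a\lambda_{min}$. By (6), $\lambda\in\Lambda$. Apart from the ridge, the total penalty is $F_0=\eta\,(\mathrm{Out}+4N\sum_a\mathrm{Sel}_a)$, where

$$\mathrm{Sel}_a=\sum_u\big(\omega_a+(u-u_a)^2\big)|\pi_{a,u}|+2Q^2\Big|t-\sum_u\pi_{a,u}\Big|,\qquad\omega_a=2Qu_a-u_a^2\in[0,Q^2].$$

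So $\lambda_a$ makes $u_a$ the cheapest tuple in group $a$.

Given $\beta$, let $\beta'$ have the same $t$, with $\beta_V'=t1_S$ and $\pi'_{a,u}=t\,1\{u=u_a\}$. Put $d_a=\sum_u|\pi_{a,u}-\pi'_{a,u}|$. We compare $\beta$ with $\beta'$ in three ways.

1. By Easy Lemma 1, $\mathrm{Sel}_a(\beta)\ge\mathrm{Sel}_a(\beta')+d_a/2$.
2. Replacing $\pi$ by $\pi'$ changes $\mathrm{Out}$ by at most $N\sum_ad_a$.
3. After this replacement, the $i$th summand of $\mathrm{Out}$ is $(2L'-1-m_i)|\beta_i|+m_i|\beta_i-t|$, where $m_i=\sum_af_i(u_a)$. By (5) and Easy Lemma 2, it exceeds its value at $\beta_i'$ by at least $|\beta_i-\beta_i'|$.

Together these give

$$F_0(\beta)\ge F_0(\beta')+\eta\|\beta-\beta'\|_1 .\tag{7}$$

Also $F_0(\beta')=\eta C_0|t|$, where $C_0\le5NL'Q^2\le5p^3$ does not depend on $\beta$.

Let $\beta^\circ$ be the vector $\beta'$ with $t=\theta$. Then $\|\beta^\circ-\beta^*\|^2=L'\theta^2/p^6\le1/(np)$.

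Now let $\|\beta-\beta^*\|=\rho$. Then $|t-\theta|\le\rho/p^5$, $|t|\le2\rho$ and $\|\beta_\perp\|\le\rho$. The vector $\beta'$ is within $|t|\sqrt{L'}/p^3$ of a multiple of $\beta^*$. Hence

$$\eta\|\beta-\beta'\|_1\ge4p\|\beta_\perp\|^2-\frac{10\rho^2}{p},\qquad F_0(\beta')-F_0(\beta^\circ)\ge-\frac{25\rho^2}p .$$

The ridge weight $w\sum_j\lambda_j$ is at most $wpn^{-\tau}$. By convexity and (6), the ridge term at $\beta$ is below its value at $\beta^\circ$ by at most

$$wpn^{-\tau}\|\beta^\circ\|\,\|\beta-\beta^\circ\|\le wpn^{-\tau}\cdot2p^5\rho\cdot2\rho\le\frac{4w\rho^2}p .$$

Combining these bounds with (7), the total penalty $F$ satisfies

$$F(\beta)-F(\beta^\circ)\ge4p\|\beta_\perp\|^2-\frac{(35+4w)\rho^2}p .$$

Since $p\ge N$ is large, Lemma 3 applies. Again $\mathcal E^*\le\rho^2$ with probability $1-o(1)$.

### Step 6: Count parameters and running time

Let $C_1=41/\min(\tau,1)$. Given $N$ and $L\ge2$, choose $n$ by

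$$\log n=\big\lceil C_1\log^2N/L\big\rceil .$$

**Quadratic penalties.** Take $Q=\lceil\sqrt{\log N}\,\rceil$. Then $\log(N^{20Q})=O(\log^{3/2}N)$, so (4) holds for large $N$. Moreover,

$$J=(8+o(1))\frac{\log^2N}{\log\log N},\qquad LJ_n^*=\Big(\frac{C_1}2+o(1)\Big)\frac{\log^2N}{\log\log N}.$$

So $J\le LJ_n^*$.

**Generalized lasso penalties.** Here $J=L$. Since $L'\ge L/2$, we have $\log p\le(4+o(1))\log^2N/L$, so (6) holds for large $N$.

In both cases $p\le n$, and the penalty matrices have entries of $O(\log n)$ bits. For large $N$ the input length is at most $n^4$. Building the problem and decoding the answer take time $n^{C_2}$ for an absolute constant $C_2$.

Set

$$c_1=\frac{c_0}{8C_1},\qquad L_0=\max\Big(2,\ \frac{4C_1}{\alpha^2},\ \frac{2C_1C_2}{c_0}\Big).$$

Suppose that for some $L\ge L_0$ an estimator contradicts Theorem 2(b). Conditionally on $v_0$, $S$ and $G$, we have built one fixed problem with $J\le LJ_n^*$, so the estimator's guarantee applies to it.

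Since $L\ge4C_1/\alpha^2$, we have $2^{\sqrt{\log n}}\le N^{\alpha/2+o(1)}$. By (2) and Steps 4 and 5, with probability at least $3/4-o(1)$,

$$\|\tilde\beta-\beta^*\|^2\le2^{\sqrt{\log n}}\ \frac{\log n+J}n\le\frac{N^{\alpha/2+o(1)}}n .$$

This implies (3) for large $N$. So the reduction finds the clique with probability at least $3/4-o(1)$. Over all choices of $v_0$, its running time is

$$N\big(n^{C_2}+n^{4c_1L}\big)\le N^{(c_0/2+o(1))\log N}.$$

This contradicts Assumption PC and proves Theorem 2(b). ∎

## 2.1 Lemmas

### 2.1.1 Lemma 0

Let $\gamma=w\lambda_{min}$. For either type of penalty, any $T$, and any $\lambda,\lambda'\in\Lambda$,

$$\|\hat\beta_\lambda(T)\|^2\le\frac{\|y\|_T^2}\gamma,\qquad\|\hat\beta_\lambda(T)-\hat\beta_{\lambda'}(T)\|^2\le\frac{\|y\|_T^2}{\gamma\lambda_{min}}\|\lambda-\lambda'\|_\infty .$$

(This is a derivative-free form of Lemma 0 in [1].)

**Proof**

Write $\bar P_j=P_j+\frac w2\|\cdot\|^2\ge0$. Comparing the fit with $\beta=0$ gives $\sum_j\lambda_j\bar P_j(\hat\beta_\lambda)\le\frac12\|y\|_T^2$. This proves the first bound. It also gives $\sum_j\bar P_j(\hat\beta_\lambda)\le\|y\|_T^2/(2\lambda_{min})$.

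Both training criteria are $\gamma$-strongly convex. Evaluate each at the minimizer of the other and add:

$$\gamma\|\hat\beta_\lambda-\hat\beta_{\lambda'}\|^2\le\sum_j(\lambda_j-\lambda_j')\big(\bar P_j(\hat\beta_{\lambda'})-\bar P_j(\hat\beta_\lambda)\big)\le\|\lambda-\lambda'\|_\infty\frac{\|y\|_T^2}{\lambda_{min}} .\qquad∎$$

### 2.1.2 Lemma 1

Suppose the penalties are quadratic. For every cell, every $T$ and every $d\ge1$, there is a vector of polynomials $\beta^{(d)}(\lambda)$ of total degree at most $d$ such that, on the cell,

$$\|\hat\beta_\lambda(T)-\beta^{(d)}(\lambda)\|\le2^{-d}\|y\|_T/\sqrt\gamma .$$

Its coefficients have a common denominator and bit length $(d\ell)^{O(1)}$. They can be computed in time $(d+1)^J(d\ell)^{O(1)}$.

(Expansions of this kind are standard for parametric elliptic equations; see Cohen, DeVore and Schwab [18].)

**Proof**

Write $\lambda_j=\lambda_j^0(1-t_j)$ with $t\in[0,\frac12]^J$. With $X$ the design matrix on $T$, put

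$$H=\frac{X^\top X}{|T|},\qquad\xi=\frac{X^\top y}{|T|},\qquad E_j=\lambda_j^0(A_j+wI),\qquad B=H+\sum_jE_j .$$

Then $\hat\beta_\lambda=(B-E(t))^{-1}\xi$, where $E(t)=\sum_jt_jE_j$. Every $E_j$ is positive semidefinite, so $0\preceq E(t)\preceq B/2$, however large $J$ is. Thus $B^{-1}E(t)$ has operator norm at most $1/2$ with respect to $\|\cdot\|_B$. Let

$$\beta^{(d)}=\sum_{m=0}^d\big(B^{-1}E(t)\big)^mB^{-1}\xi .$$

Its error in the norm $\|\cdot\|_B$ is at most $2^{-d}\|B^{-1}\xi\|_B$. Since $B\succeq H$,

$$\|B^{-1}\xi\|_B^2=\max_\beta\big(2\xi^\top\beta-\|\beta\|_B^2\big)\le\max_\beta\big(\|y\|_T^2-\|y-g_\beta\|_T^2\big)\le\|y\|_T^2 .$$

Finally $B\succeq\gamma I$, which gives the error bound.

There are at most $(d+1)^J$ monomials $t^\sigma$ with $|\sigma|\le d$. Their coefficients satisfy

$$c_0=B^{-1}\xi,\qquad c_\sigma=\sum_{j:\sigma_j>0}B^{-1}E_j\,c_{\sigma-e_j}.$$

Let $\Delta$ be a common denominator for $c_0$ and all the $B^{-1}E_j$. It has $\ell^{O(1)}$ bits. By induction, $\Delta^{|\sigma|+1}c_\sigma$ is an integer vector whose entries have $(d\ell)^{O(1)}$ bits. The recursion gives the running time. ∎

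### 2.1.3 Lemma 2

Let $n\ge N$. Suppose $\chi_i=1$ for $i\in S$, and that the $\chi_i$ with $i\in V\setminus S$ are independent fair coins. From $\chi$ alone, in time $n^{O(1)}$, one can generate $n$ observations whose joint law is within $o(1)$ in total variation of the Gaussian model with coefficients $\theta1_S$.

(The conversion of coins to Gaussians is the device of Ma and Wu [14].)

**Proof**

Let $\mu=1/\lceil\log N\rceil$, and let $\varphi$ be the standard normal density. Let $\varphi_1$ be the density of $N(\mu,1)$ conditioned to be at most $1/(3\mu)$. The excluded event has probability $e^{-\Omega(\log^2N)}=o(1/N)$.

On the retained set, $\varphi(u-\mu)/\varphi(u)\le e^{1/3}$. Hence $\varphi_1\le2\varphi$ for large $N$, and $\varphi_0=2\varphi-\varphi_1$ is a density.

Draw $U_i$ from $\varphi_{\chi_i}$ independently, by rejection sampling from $\varphi$. Then $U_i$ is standard normal for $i\notin S$, and has density $\varphi_1$ for $i\in S$. So $U$ is within $o(1)$ of $N(\mu1_S,I)$.

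Let $m=\lceil3\sqrt n\rceil$, and draw an independent $n\times(N-1)$ standard Gaussian matrix $X$. Its operator norm is at most $m$ with probability at least $1-e^{-n/2}$. On that event set

$$y=XU/m+\zeta,\qquad\zeta\sim N(0,I-XX^\top/m^2).$$

If $U\sim N(\mu1_S,I)$, then given $X$ the vector $y$ has law $N(\theta X1_S,I)$, since $\theta=\mu/m$. ∎

### 2.1.4 Lemma 3

Consider the Gaussian model with $\beta^*\ne0$. Let $\rho^2=\log n/n$, and let $\beta_\perp$ denote the component of $\beta$ orthogonal to $\beta^*$. Let $F$ be the total penalty, including the ridge, at a fixed $\lambda$.

Suppose a fixed vector $\beta^\circ$ satisfies $\|\beta^\circ-\beta^*\|^2\le1/(np)$ and

$$F(\beta)-F(\beta^\circ)\ge4p\|\beta_\perp\|^2-\frac{\rho^2}{20}\qquad\text{whenever }\|\beta-\beta^*\|=\rho .$$

Then for any fixed $T$ with $|T|\ge n/3$, we have $\|\hat\beta_\lambda(T)-\beta^*\|\le\rho$ with probability $1-o(1)$, uniformly over such problems.

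**Proof**

Let $\phi=\beta^*/\|\beta^*\|$, $H=X^\top X/|T|$ and $z=X^\top\epsilon/|T|$. Up to a constant, the loss at $\beta^*+e$ is $\mathcal L(e)=\frac12\|e\|_H^2-z^\top e$.

By Chebyshev's inequality, $\phi^\top H\phi\ge4/5$ and $\operatorname{tr}H\le2p$ with probability $1-o(1)$. Also $E(z^\top\phi)^2=1/|T|$ and $E\|z\|^2=p/|T|$.

Take $\beta$ with $\|\beta-\beta^*\|=\rho$, and write $e=\beta-\beta^*=t\phi+\beta_\perp$. Then

$$\tfrac12\|e\|_H^2\ge\tfrac14t^2\phi^\top H\phi-\tfrac12\|\beta_\perp\|_H^2\ge\frac{t^2}5-p\|\beta_\perp\|^2,$$

$$z^\top e\le\frac{t^2}{10}+\frac52(z^\top\phi)^2+p\|\beta_\perp\|^2+\frac{\|z\|^2}{4p}.$$

So, uniformly on the sphere,

$$\mathcal L(e)+4p\|\beta_\perp\|^2\ge\frac{\rho^2}{10}-O_P(1/n).$$

At $e^\circ=\beta^\circ-\beta^*$ we have $\mathcal L(e^\circ)\le p\|e^\circ\|^2+\|z\|\|e^\circ\|=O_P(1/n)$.

Everywhere on the sphere, the training criterion therefore exceeds its value at the interior point $\beta^\circ$ by at least $\rho^2/20-O_P(1/n)$. This is positive with probability $1-o(1)$. By convexity, the minimizer then lies inside the sphere. ∎

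## 2.2 Easy algebra notes

### 2.2.1 Easy Lemma 1

Let $u_0\in\{1,\dots,Q\}$ and $0\le\omega\le Q^2$. For all $\pi\in\mathbb R^Q$ and $t\in\mathbb R$,

$$\sum_u\big(\omega+(u-u_0)^2\big)|\pi_u|+2Q^2\Big|t-\sum_u\pi_u\Big|\ \ge\ \omega|t|+\frac12\sum_u\big|\pi_u-t\,1\{u=u_0\}\big| .$$

**Proof**

Let $a=\sum_{u\ne u_0}|\pi_u|$ and $b=|t-\sum_u\pi_u|$. The left side is at least $\omega(|t|-b)+a+2Q^2b\ge\omega|t|+a+b$. Since $|\pi_{u_0}-t|\le a+b$, the sum on the right is at most $2a+b$. ∎

### 2.2.2 Easy Lemma 2

Let $\psi(x)=a|x-x_1|+b|x-x_2|$ with $b\ge0$ and $a\ge b+1$. Then $\psi(x)\ge\psi(x_1)+|x-x_1|$.

**Proof**

Use $|x-x_2|\ge|x_1-x_2|-|x-x_1|$. ∎

# 3 Corollaries

## 3.1 The number of parameters that can be tuned in polynomial time

Consider all problems in the Gaussian model with at most $J(n)$ penalties of one type. If $J(n)=O(J_n^*)$, a polynomial-time estimator satisfies (1) with probability $1-o(1)$. If $J(n)/J_n^*\to\infty$ and Assumption PC holds, no polynomial-time estimator satisfies even (2) with probability $3/4$ on all these problems for all large $n$.

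**Proof**

The first claim is Theorem 2(a). For the second, suppose the running time is $\ell^B$. Choose $L\ge\max(L_0,B/c_1)$. For large $n$ the class contains every problem with $J\le LJ_n^*$, so Theorem 2(b) applies. ∎

## 3.2 A polynomial gap under the ordinary planted clique conjecture

The ordinary conjecture says that for every $\alpha\in(0,1/2)$, no polynomial-time algorithm finds a clique of size $\lceil N^\alpha\rceil$ in $\mathbb G(N,\alpha)$ with probability at least $2/3$ for all large $N$.

Suppose it holds, and let $\tau\ge40$ and $\varepsilon\in(0,1/2)$. Then no polynomial-time estimator satisfies

$$\|\tilde\beta-\beta^*\|^2\le n^{1/2-\varepsilon}\Big(\mathcal E^*+\frac Jn\Big)$$

with probability at least $3/4$, for all large $n$ and all problems in the Gaussian model with $J=4\lceil\log n\rceil^2$ quadratic penalties. On the problems used in the proof, cross-validation with unlimited computation has error $O_P(\log^3n/n)$.

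**Proof**

We may take $\varepsilon$ rational. Use Steps 3 and 4 with $n=N$, $Q=2$ and $\alpha=(1-\varepsilon)/2$. Condition (4) holds because $\tau\ge40$. We have $J=4\lceil\log n\rceil^2$ and $p\le n^3$, and $\mathcal E^*\le\log n/n$ with probability $1-o(1)$.

The displayed inequality would give error $O(n^{-1/2-\varepsilon}\log^2n)$. The right side of (3) is $n^{-1/2-\varepsilon/2-o(1)}$, which is larger. So the estimator would find the clique in polynomial time.

The last claim follows from the error bound in Step 2, which needs only $J\log n=o(n)$. ∎

## 3.3 The refitted model

Both lower bounds cover every efficient procedure that selects $\hat\lambda$ and then refits on $D$, since such a procedure is an estimator. They also remain true when $\mathcal E^*$ is replaced by the full-data oracle error $\min_{\lambda\in\Lambda}\|\hat\beta_\lambda(D)-\beta^*\|^2$.

**Proof**

The only property of the oracle error used in the reductions is that it is at most $\rho^2$ with probability $1-o(1)$. Lemma 3 gives this for $T=D$ as well. ∎

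# References

[1] *K-Fold Cross-Validation.* Working note; the starting point of this paper.

[2] P. Manurangsi, A. Rubinstein and T. Schramm. The strongish planted clique hypothesis and its consequences. *ITCS*, 2021.

[3] J. Feng and N. Simon. An analysis of the cost of hyper-parameter selection via split-sample validation, with applications to penalized regression. *Statistica Sinica*, 2020. arXiv:1903.12297.

[4] Y. Bengio. Gradient-based optimization of hyperparameters. *Neural Computation*, 2000.

[5] C. Gu and G. Wahba. Minimizing GCV/GML scores with multiple smoothing parameters via the Newton method. *SIAM J. Sci. Stat. Comput.*, 1991.

[6] S. N. Wood. Modelling and smoothing parameter estimation with multiple quadratic penalties. *J. R. Stat. Soc. B*, 2000.

[7] J. Feng and N. Simon. Gradient-based regularization parameter selection for problems with nonsmooth penalty functions. *J. Comput. Graph. Stat.*, 2018.

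[8] W. Stephenson, Z. Frangella, M. Udell and T. Broderick. Can we globally optimize cross-validation loss? Quasiconvexity in ridge regression. *NeurIPS*, 2021.

[9] E. Ndiaye, T. Le, O. Fercoq, J. Salmon and I. Takeuchi. Safe grid search with optimal complexity. arXiv:1810.05471.

[10] N. Ignatiadis and P. Lolas. σ-Ridge: group regularized ridge regression via empirical Bayes noise level cross-validation. arXiv:2010.15817.

[11] T. Q. Le, A. T. Nguyen and V. A. Nguyen. Provably data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2602.02406.

[12] D. Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887.

[13] Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. *COLT*, 2013.

[14] Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. *Ann. Statist.*, 2015.

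[15] M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan. Polynomial solvability of convex quadratic programming. *Soviet Math. Dokl.*, 1979.

[16] J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. *J. Symbolic Comput.*, 1992.

[17] C. E. Shannon. A symbolic analysis of relay and switching circuits. *Trans. AIEE*, 1938.

[18] A. Cohen, R. DeVore and C. Schwab. Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDEs. *Analysis and Applications*, 2011.
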